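# Global Linear Convergence of an Infeasible-Interior-Point Algorithm Using Computation with a Fixed Backward Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno and Jarre proved that an infeasible-interior-point algorithm for linear programming converges linearly if every Newton system is solved with relative residual at most $\sigma_1<1$. We allow the residual an additional term, $\sigma_3$ times the norm of the computed solution, as backward error analysis requires. Vector operations and products with the constraint matrix are taken to be exact. For $\sigma_1+3\sigma_3<1$, we give an algorithm whose sequence is bounded exactly when the primal-dual problem is feasible. In that case its residuals and duality gap decrease linearly in the number of solver calls, even for degenerate problems. For fixed $\sigma_1$, accuracy $\epsilon$ takes $\tilde O(n(1+\sigma_3\chi)\ln(1/\epsilon))$ calls, where $\chi$ is the Dikin–Stewart–Todd condition number. The hidden factor is independent of $\epsilon$ and polylogarithmic in $n$, $\chi$ and the sizes of the cost vector and of a solution. If bounds on the data are known and $\sigma_3\chi$ is small, a variant eventually reduces the residual by a factor close to $\sigma_1$ at every call.

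**Key Words:** Linear Programming, Interior-Point Method, Inexact Computation, Backward Error, Degeneracy, Linear Convergence

## 1 Introduction

Interior-point algorithms spend most of their time on linear systems, and these are never solved exactly. Mizuno and Jarre [11] showed that global linear convergence survives if the solver reduces the residual of each system by a fixed factor. They also observed that the systems of a degenerate problem can become arbitrarily ill-conditioned, so that an iterative solver may find this requirement increasingly expensive. Backward stability does not remove the difficulty. It bounds the residual in terms of the computed solution, which may be far larger than the right hand side.

Later analyses, such as [1, 12, 13], also ask for a residual that is small relative to the right hand side or to the duality gap. Such assumptions allow $O(\sqrt n\ln(1/\epsilon))$ iterations with a self-dual embedding [12]. With exact solves, Roos [15] obtains $O(n\ln(1/\epsilon))$ iterations without an embedding. Wright [17] treats rounding errors in degenerate problems down to an accuracy set by the unit roundoff. Proximal regularization [4] improves the systems, but its rate depends on an error bound for the whole problem. Iterative refinement [8] presupposes a solver for linear programs with small absolute residuals, and the solutions of its subproblems can grow exponentially [10].

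In this paper we prove the conclusions of the main theorem of [11], for a new algorithm, when the solver guarantees only a fixed backward error. Convergence is linear in the total number of solver calls, and the rate is explicit. Apart from the size of the data and of a solution, which enters through logarithms, the rate does not depend on the right hand side or the cost vector. To our knowledge, no such result was available.

The closest ideas are the layered steps of Vavasis and Ye [16] and the proximity framework of Dadush, Natura and Végh [6]. From them we take the grouping of variables by magnitude, the lifting of partial vectors, and the guessing of $\chi$ by repeated squaring. Both use exact linear algebra. Monteiro and O'Neal [13] control the conditioning by factorizing a maximum weight basis, and Bobrovnikova and Vavasis [3] solve layered least squares problems iteratively. Our main device is to keep a separate partial solution for each order of magnitude among the variables. It prevents the work per digit from growing as the accuracy increases.

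Section 2 describes the solver. Section 3 contains the algorithm and the main theorem. Section 4 discusses its consequences and limits, and Section 5 proves it. Section 6 concerns the asymptotic rate.

## 2 Inexact Computations

Let $A$ be an $m\times n$ matrix of rank $m$, with $0<m<n$. The primal-dual problem asks for a solution of
$$Ax=b,\qquad A^Ty+s=c,\qquad x^Ts=0,\qquad (x,s)\ge0 .$$
It has one whenever its linear constraints are feasible. We write $e$ for the vector of ones, $X=\mathrm{diag}(x)$, $W=\ker A$ and $\|z\|_H^2=z^THz$. For an index set $F$, the vector $z^F$ agrees with $z$ on $F$ and vanishes elsewhere. Residuals are measured by
$$\|p\|_*=\min\{\|u\|:Au=p\},\qquad |(p,q)|=(\|p\|_*^2+\|q\|^2)^{1/2}.$$
An *$\epsilon$-solution* is a point with $(x,s)\ge0$, $x^Ts\le\epsilon$ and $|(Ax-b,A^Ty+s-c)|\le\epsilon$.

Our linear systems have the form
$$Au=p,\qquad A^Ty+v=q,\qquad Hu+v=0, \tag{1}$$
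where $H$ is positive diagonal. This is the Newton system of [11] with $H=X^{-1}S$ and zero third right hand side.

**Assumption 1** *Given $H$, $p$ and $q$, the solver returns $(u,y,v)$ with $Hu+v=0$ and*
$$|(Au-p,\;A^Ty+v-q)|\le\sigma_1|(p,q)|+\sigma_3\|(u,v)\|,$$
*where $\sigma_1,\sigma_3\ge0$ are known and $\sigma_1+3\sigma_3<1$.*

The assumption of [11], with $y$ recovered by least squares as in that paper, implies the case $\sigma_3=0$. Its constant $\sigma_2$ plays no role here. The new term is what a backward error produces: if $(B+\Delta B)z=d+\Delta d$, then $\|Bz-d\|\le\|\Delta d\|+\|\Delta B\|\|z\|$. See [7] for iterative solvers with guarantees of this kind.

The new term changes the problem substantially. Take $A=(1\ \ 1)$, $b=2$ and $c=0$. The central path has $x=e$ and $s=\theta e$, so $H=\theta I$. Once $\theta<\sigma_3$, the answer $u=(N,-N)$, $y=0$, $v=-\theta u$ is admissible for any right hand side if $N$ is large enough. Thus a call on the Newton system itself may reveal nothing about the Newton direction.

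We define
$$\delta=\frac{3\sigma_3}{1-\sigma_1}<1,\qquad \Pi_H=H^{-1}A^T(AH^{-1}A^T)^{-1}A,\qquad \chi=\sup_H\|\Pi_H\| .$$
The number $\chi\ge1$ is finite. It equals the maximum of $\|A_{\mathcal B}^{-1}A\|$ over all bases $\mathcal B$ [6, Proposition 2.2].

## 3 A Conceptual Algorithm

The algorithm consists of *runs*, each with a parameter $G\ge256n^2$. A run works with $b/G$ and $c/G$, which we again call $b$ and $c$. It multiplies each point by $G$ before recording it. The run follows the centers $(x(\theta),y(\theta),s(\theta))$, which are the solutions with $(x,s)>0$ of
$$Ax=b_\theta:=(1-\theta)b+\theta Ae,\qquad A^Ty+s=c_\theta:=(1-\theta)c+\theta e,\qquad Xs=\theta e .$$
Put $t(\theta)=x(\theta)/\sqrt\theta$, so that $s_i(\theta)=\sqrt\theta/t_i(\theta)$. We need four ingredients.

**Accurate solves.** For $G^{-34}I\le H\le G^{34}I$, an *accurate solve* of (1) finds each of $u$, $v$ and $A^Ty$ with error at most $G^{-100}|(p,q)|$. Lemma 5 builds it from the solver. The procedure may report failure when $G$ is too small.

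**Compression.** To *compress* a primal vector $w$ onto a set $F$, solve (1) accurately with $(p,q)=(b_\theta-Aw,0)$, $H=G^{-8}$ on $F$ and $H=1$ elsewhere. Then add $u^F$ to $w$. To compress a dual pair $(y',z)$, use $(p,q)=(0,c_\theta-A^Ty'-z)$, $H=G^{8}$ on $F$ and $H=1$ elsewhere. Then add $(y,v^F)$ to $(y',z)$.

**Levels and anchors.** Phase $k$ of a run has $\theta=G^{-k}$ and starts from an estimate $\hat t$ of $t(G\theta)$. The *level* of index $i$ is $\ell_i=\lfloor\log_G\hat t_i\rfloor$. For each occupied level $\ell$ we keep *anchors* $w^\ell$ and $(y^\ell,z^\ell)$, which are meant to satisfy
$$\begin{aligned}
&w^\ell_i=0\ \text{ if }\ell_i\le\ell, &&\|b_\theta-Aw^\ell\|_*\le\sqrt\theta\,G^{3+\ell},\\
&z^\ell_i=0\ \text{ if }\ell_i\ge\ell, &&\|c_\theta-A^Ty^\ell-z^\ell\|\le\sqrt\theta\,G^{3-\ell}.
\end{aligned}\tag{2}$$
An anchor need not be positive or near the center. It therefore need not follow the motion of the large variables.

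**Local problems.** For an occupied level $\ell$, let
$$F=\{i:\ell_i>\ell+7\},\qquad J=\{i:|\ell_i-\ell|\le7\},\qquad Z=\{i:\ell_i<\ell-7\}.$$
Let $h$ and $h'$ be the highest and lowest levels occurring in $J$, and set
$$p=\frac{b_\theta-Aw^h}{\sqrt\theta\,G^{\ell}},\qquad q=\frac{c_\theta-A^Ty^{h'}-z^{h'}}{\sqrt\theta\,G^{-\ell}},\qquad U=G^{17}.$$
On the box $(0,U)^J$ define $\Phi(\xi)=-\sum_{i\in J}\ln(\xi_i(U-\xi_i))$ and
$$\phi(\xi)=\min_{Au=p}\Big\{q^Tu+\frac{1}{2U}\|u_F\|^2+\frac U2\|u_Z\|^2+\frac U2\|u_J-\xi\|^2\Big\}. \tag{3}$$
The *local problem* is to minimize $\phi+\Phi$. We start at $\xi=Ue/2$ with $\nu=G^{-54}$. While $\nu<1$, we replace $\nu$ by $\min\{1,(1+1/(20\sqrt{|J|}))\nu\}$ and take one Newton step for $\nu\phi+\Phi$. We then take $\lceil4\ln G\rceil$ further steps. Each step is one accurate solve, as shown in Lemma 10.

**Algorithm** Set $G=256n^2$.

**Step 0:** Start a run and record $(e,0,e)$. Set $k=0$ and $\hat t=e$, with all levels and anchors zero.

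**Step 1:** Increase $k$ by one and set $\theta=G^{-k}$. Call the old levels $\ell_i^-$ and compute the new levels from $\hat t$. For each occupied level $\ell$:

- obtain $w^\ell$ by compressing the old primal anchor of level $\max\{\ell_i^-:\ell_i\le\ell\}$ onto $\{i:\ell_i>\ell\}$;
- obtain $(y^\ell,z^\ell)$ by compressing the old dual anchor of level $\min\{\ell_i^-:\ell_i\ge\ell\}$ onto $\{i:\ell_i<\ell\}$.

**Step 2:** For each occupied level $\ell$, compute $\xi$ from its local problem. Set $\hat t_i=G^\ell\xi_i$ for the indices with $\ell_i=\ell$.

**Step 3:** If $k$ is a power of two, set $x_i=\hat x_i=\sqrt\theta\,\hat t_i$, $s_i=\hat s_i=\sqrt\theta/\hat t_i$ and $y=0$. For $j=-3,\dots,k$, compress $x$ onto $\{i:\hat x_i>G^{-j}\}$ and $(y,s)$ onto $\{i:\hat s_i>G^{-j}\}$. Record $(x,y,s)$ after verifying that
$$(x,s)>0,\quad\|(x,s)\|_1\le4n,\quad\|Xs-\theta e\|\le\theta/2,\quad|(Ax-b_\theta,A^Ty+s-c_\theta)|\le\theta. \tag{4}$$

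**Step 4:** Return to Step 1.

The last inequality of (4) is accepted if an estimate of its left side, correct within a factor two, is at most $\theta/2$. Lemma 3 provides this estimate.

A run is *abandoned* if an accurate solve fails, a level changes by more than one, a Newton iterate leaves $[G^{-37},U-G^{-37}]^J$, or (4) is not accepted. We then replace $G$ by $G^2$ and return to Step 0 with the original data. No bound on $\chi$ or on the solution is supplied to the algorithm.

For a feasible problem, let $R$ be the least value of $\max\{1,\|(x^*,s^*,c)\|_\infty\}$ over its solutions, in the original scale.

**Theorem 1** *Under Assumption 1, the recorded sequence is bounded exactly when the primal-dual problem is feasible. In that case, the residuals and the gap $x^Ts$ of the latest recorded point tend to zero R-linearly in the number of solver calls, and every accumulation point is a solution. Moreover, for each $\epsilon\in(0,1)$, an $\epsilon$-solution is recorded within*
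$$O\!\left(\frac{1+\delta\chi}{1-\sigma_1}\;\Lambda^4\,L\,\sqrt{n\min\{n,L\}}\right)\tag{5}$$
*calls, where $\Lambda=\ln(2n\chi R)$ and $L=\Lambda+\ln(1/\epsilon)$. Every call has $\delta\le\min\{H_{ii},1/H_{ii}\}$ for all $i$. The remaining work averages $O(1)$ products with $A$ or $A^T$ and $O(n)$ arithmetic operations per call.*

All implied constants in this paper are absolute. For example, $\sigma_1=\sigma_3=0.2$ suffices for every linear program.

## 4 Discussion of the Main Result

Theorem 1 is not a statement about bit complexity. As in [11], errors arise only in the solver, and all linear systems are entrusted to it. When $\sigma_1$ is fixed and $\sigma_3=O(1/\chi)$, the bound (5) is $\tilde O(n\ln(1/\epsilon))$. The polynomial bound in [11] is at best $O(n^2\ln(1/\epsilon))$ and requires $\sigma_3=0$, although it is free of $\chi$. We do not improve the $\sqrt n$ bounds known under stronger assumptions, and we do not know whether the factor $n$ is necessary.

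Two questions remain: what a call costs, and whether the factor $1+\delta\chi$ is needed.

For the first, choose $\sigma_1=1/4$ and $\sigma_3=1/8$. Every call then has $I/2\le H\le2I$. Apply conjugate gradients to $AH^{-1}A^Ty=p+AH^{-1}q$, and put $v=q-A^Ty$ and $u=-H^{-1}v$. The energy norm of the error is within a constant factor of $\|Au-p\|_*$. Hence $O(\mathrm{cond}A)$ steps meet Assumption 1, where $\mathrm{cond}A$ is the ratio of the extreme singular values of $A$.

**Corollary 1** *A feasible problem can be solved to accuracy $\epsilon$, without any factorization, using $O(n\chi\,\mathrm{cond}(A)\,\Lambda^4L)$ products with $A$ and $A^T$.*

For comparison, the rate of the restarted first-order method in [2] involves a Hoffman constant that depends on $b$ and $c$. Cole, Hertrich, Tao and Végh [5] remove this dependence using a circuit imbalance measure, with a bound cubic in $\ln(1/\epsilon)$.

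For the second question, let $B$ be the $N\times N$ matrix with $(Bu)_j=u_j-u_{j-1}$, where $u_0=0$. Put
$$A_0=\begin{pmatrix}B&I&0\\-B&0&I\end{pmatrix},\qquad A=\begin{pmatrix}A_0&0\\0&A_0\end{pmatrix},\qquad b=(e_1,-e_1,0,0),\qquad c=0,$$
where $e_1$ is the first unit vector. Here $R=1$, and $\chi\le3N$ because $A_0$ is totally unimodular. Each row and column has a *position* in $\{1,\dots,N\}$ and a *twin* in the other copy of $A_0$.

Call a method *componentwise* if every vector it forms, except by a call or a product with $A$ or $A^T$, has equal entries at all twins where all earlier vectors do. This permits arbitrary scalars and componentwise operations, and it includes our algorithm.

**Proposition 1** *Let $0<\sigma_3<1/3$. There is a solver satisfying Assumption 1 with $\sigma_1=0$ for which every componentwise method needs at least $(N-1)/\lceil3/\sigma_3\rceil$ calls or products to find a $1/(7\sqrt N)$-solution of this problem.*

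**Proof:** Call a vector *$j$-symmetric* if its twin entries agree at all positions beyond $j$. The data are 1-symmetric, and a product increases $j$ by at most one.

Consider a call with $j$-symmetric input. Let $z^1,z^2$ be the exact solutions of the two blocks, numbered so that $\|(u^1,v^1)\|\ge\|(u^2,v^2)\|$, and put $\Delta z=z^2-z^1$. Let $d=\lceil3/\sigma_3\rceil$. Let $\Psi$ multiply each entry by a weight that is 1 up to position $j$, falls linearly to 0 at position $j+d$, and stays 0. The solver returns $z^1$ and $z^1+\Psi\Delta z$. This answer is $(j+d)$-symmetric and satisfies $Hu+v=0$.

Its residuals are $(A_0\Psi-\Psi A_0)\Delta u$ and $(A_0^T\Psi-\Psi A_0^T)\Delta y$. The second involves $\Delta y$ only beyond position $j$, where the identity columns show that its entries are entries of $-\Delta v$. Those columns also give $\|\cdot\|_*\le\|\cdot\|$. The residual is therefore at most
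$$\sqrt2\,\|(\Delta u,\Delta v)\|/d\le\sigma_3\|(u^1,v^1)\|,$$
so the answer is admissible.

Since $\|A\|\le3$, the $N$-th variable of an $\epsilon$-solution is within $3\sqrt N\epsilon$ of 1 in one copy and of 0 in the other. For $\epsilon=1/(7\sqrt N)$ the solution is thus not $(N-1)$-symmetric. Q.E.D.

Without the factor $1+\delta\chi$, the bound (5) would be $\tilde O(\sqrt N)$ on this problem. So the factor cannot be dropped for componentwise methods.

## 5 Global Convergence

A run is *valid* if the problem is feasible and $G\ge\max\{256n^2\chi,R\}$. The proof of Theorem 1 rests on five statements, of which the last four concern valid runs.

(i) The cost of an accurate solve is bounded independently of $\theta$.

(ii) Each level changes by at most one per phase.

(iii) Step 1 maintains (2).

(iv) Step 2 locates the center to high relative accuracy.

(v) Step 3 produces a point for which (4) is accepted.

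We first collect some properties of $\chi$. Parts (a) and (b) are standard [6, 16].

**Lemma 1** *Let $V$ be $W$ or $W^\perp$, and let $H$ be positive diagonal.*

*(a) The point of least $H$-norm in $z+V$ has norm at most $\chi\,\mathrm{dist}(z,V)$.*

*(b) For any $z$ and any index set $N$, there is $z'\in z+V$ with $z'_N=z_N$ and $\|z'\|\le2\chi(\|z_N\|+\mathrm{dist}(z,V))$.*

*(c) If $v=-Hu$, then $\min\{|u_i|,|v_i|\}\le\chi(\mathrm{dist}(u,W)+\mathrm{dist}(v,W^\perp))$ for each $i$.*

**Proof:** A nontrivial projector has the same norm as its complement and its transpose. So the $H$-orthogonal projectors onto $V$ and along $V$ have norm at most $\chi$. This gives (a).

For (b), let $d$ be the shortest vector in $z+V$. Project $(z-d)^N$ onto $V$, with weight 1 on $N$ and weight $\eta$ elsewhere. The result has norm at most $\chi(\|z_N\|+\|d\|)$. Since $z-d\in V$, any accumulation point as $\eta\to0$ agrees with $z-d$ on $N$. Add $d$ to such a point.

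For (c), put $u'=\Pi_Hu$ and $v'=(I-\Pi_H^T)v=-H(u-u')$. Then $\|u'\|\le\chi\,\mathrm{dist}(u,W)$ and $\|v'\|\le\chi\,\mathrm{dist}(v,W^\perp)$. Use $u=u'-H^{-1}v'$ if $H_{ii}\ge1$, and $v=v'-Hu'$ otherwise. Q.E.D.

Lemmas 2 to 5 establish (i).

**Lemma 2** *Let $\Gamma^{-1}I\le H\le\Gamma I$. If $v=-Hu$, then $\|(u,v)\|\le\sqrt2\,\Gamma\,|(Au,A^Ty+v)|$ for every $y$. If $\beta=\sqrt2\,\Gamma\sigma_3<1$, a call has relative residual at most $(\sigma_1+\beta)/(1-\beta)$. This is at most $1-(1-\sigma_1)/20$ when $\Gamma\delta\le1$.*

**Proof:** Normalize $\|(u,v)\|=1$, and let $a^2=\mathrm{dist}(u,W)^2+\mathrm{dist}(v,W^\perp)^2$. Splitting $u$ and $v$ along $W$ and $W^\perp$ gives
$$\Gamma/(1+\Gamma^2)\le-u^Tv\le a\sqrt{1-a^2}.$$
Hence $|(Au,A^Ty+v)|\ge a\ge(1+\Gamma^2)^{-1/2}$, which is the first claim. A call with right hand side $r$ and residual $g$ therefore satisfies $|g|\le\sigma_1|r|+\beta(|r|+|g|)$. Finally, $\Gamma\delta\le1$ implies $2\beta\le0.95(1-\sigma_1)$. Q.E.D.

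The next lemma combines iterative refinement with an inexact second-order Richardson iteration, as in [9].

**Lemma 3** *Let $E$ be diagonal with $I\le E\le\kappa I$, let $AEA^Ty^*=p$, and let $0<\eta\le1/2$. A vector $y$ with $\|A^T(y-y^*)\|\le\eta\|p\|_*$ can be found with*
$$O\Big(\frac{1+\delta\sqrt\kappa}{1-\sigma_1}\ln^2\frac\kappa\eta\Big)$$
*calls, each having $\delta\le\min\{H_{ii},1/H_{ii}\}$ for all $i$.*

**Proof:** If $\kappa\delta^2\le1$, take $H=\sqrt\kappa E^{-1}$ and $q=0$ in (1), whose solution then has $y=\sqrt\kappa\,y^*$. Call the solver repeatedly on the residual and add the answers. By Lemma 2, $O(\ln(\kappa/\eta)/(1-\sigma_1))$ calls suffice.

Otherwise put $\kappa'=\kappa\delta^2$, $N=AEA^T$ and $N'=A\max\{E,\kappa'I\}A^T$. After scaling, the first case applies to $N'$. The eigenvalues of $N'^{-1}N$ lie in $[1/\kappa',1]$. With $\gamma=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$ and $y_{-1}=y_0=0$, iterate
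$$y_{j+1}=y_j+(1+\gamma)^2N'^{-1}(p-Ny_j)+\gamma^2(y_j-y_{j-1}).$$
In an $N'$-orthonormal eigenbasis, both characteristic roots of each scalar recurrence have modulus $\gamma$. A perturbation is thus multiplied by at most $(j+1)\gamma^j$ after $j$ steps. These factors sum to $(1-\gamma)^{-2}\le\kappa'$.

Let $d_j=\|y_j-y^*\|_{N'}$. If $N'^{-1}$ is applied with relative error $\zeta\le1/(8\kappa')$ in this norm, then
$$d_j\le(2j+1)\gamma^jd_0+4\zeta\kappa'\max_{i<j}d_i .$$
It follows that $d_j\le4\kappa'd_0$ for all $j$, and then that $d_j\le((2j+1)\gamma^j+16\zeta\kappa'^2)d_0$. Also $d_0\le\sqrt\kappa\|p\|_*$ and $\|A^T(y_j-y^*)\|\le d_j$. So it suffices to take $j=O(\sqrt{\kappa'}\ln(\kappa/\eta))$ and $\ln(1/\zeta)=O(\ln(\kappa/\eta))$. Q.E.D.

For $E=I$ we have $\|A^Ty^*\|=\|p\|_*$. Thus Lemma 3 also estimates $|(p,q)|$ within a factor two.

We next replace a wide range of weights by a sequence of narrow ranges. Let $V$ be $W$ or $W^\perp$, let $\Gamma^{-1}I\le H\le\Gamma I$, and let $M>1$. Put $\tau_j=2^j/(M\Gamma)$, and let $K$ be the first index with $\tau_K\ge\Gamma$. A *sweep* maps $f_0$ to $f_K$ through the *stages* $f_{j+1}=f_j-u_j$, where $u_j$ minimizes
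$$\|u\|_H^2+\tau_j\|u\|^2+M\tau_j\,\mathrm{dist}(f_j-u,V)^2. \tag{6}$$
The near-orthogonality argument below is modelled on those for multilevel methods [18].

**Lemma 4** *Let $\Pi$ be the $H$-orthogonal projector with kernel $V$, and let $M\ge400\chi^2$. Then*
$$\|f_K-(I-\Pi)f_0\|_H\le\tfrac14\|\Pi f_0\|_H .$$
*Any string of consecutive stages is a linear map of norm $(M\Gamma)^{O(1)}$.*

**Proof:** Let $P$ be the orthogonal projector with kernel $V$. Put $p_j=Pf_j$, $a_j=\|\Pi f_j\|_H$ and $\beta_j=\chi\sqrt{\tau_j}\|p_j\|$.

By Lemma 1(a), the value of (6) at $\Pi f_j$ is at most $a_j^2+\beta_j^2$. This value exceeds the minimum by the quadratic part of (6) evaluated at $\Pi f_j-u_j$. That vector lies in $f_{j+1}+V$, so the excess is at least $a_{j+1}^2+M\tau_j\|p_{j+1}\|^2$. The minimum is itself at least $M\tau_j\|p_{j+1}\|^2$. Therefore $a_{j+1}^2+400\beta_{j+1}^2\le a_j^2+\beta_j^2$. Summing gives, for $i<l$,
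$$a_l^2+399\sum_{j=i+1}^{l}\beta_j^2\le a_i^2+\beta_i^2. \tag{7}$$

The optimality condition is $(H+\tau_jI)u_j=M\tau_jp_{j+1}\in V^\perp$. It implies $p_{j+1}^TPu_j\ge0$. As $p_j=p_{j+1}+Pu_j$, we get $\|Pu_j\|\le\|p_j\|$. It also shows that $u_j$ has least $(H+\tau_jI)$-norm in $u_j+V$. By Lemma 1(a), both $u_j$ and $\Pi u_j$ have norm at most $\chi\|p_j\|$.

Hence $w_j=(I-\Pi)u_j\in V$ has norm at most $2\chi\|p_j\|$. For $j\le j'$,
$$|w_{j'}^THw_j|=|w_{j'}^THu_j|=\tau_j|w_{j'}^Tu_j|\le2\cdot2^{-(j'-j)/2}\beta_j\beta_{j'} .$$
Since $2\sum_{j\in\mathbb Z}2^{-|j|/2}<12$, we obtain
$$\|f_l-(I-\Pi)f_i\|_H^2=a_l^2+\Big\|\sum_{j=i}^{l-1}w_j\Big\|_H^2\le a_l^2+12\sum_{j=i}^{l-1}\beta_j^2. \tag{8}$$
By (7), this is at most $13(a_i^2+\beta_i^2)$, which proves the second claim.

The choice of $\tau_0$ and $\tau_K$ gives $\beta_0^2\le a_0^2/400$ and $a_K\le\beta_K$. For $i=0$ and $l=K$, (7) then bounds (8) by $12\sum_{j=0}^K\beta_j^2\le24a_0^2/399<a_0^2/16$. Q.E.D.

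**Lemma 5** *In any run, $N$ accurate solves can be carried out, or failure reported, with*
$$O\Big((N+\ln G)\,\frac{1+\delta\chi}{1-\sigma_1}\,\ln^4G\Big)$$
*calls. Failure is never reported in a valid run.*

**Proof:** The solution of (1) is given by
$$d=A^T(AA^T)^{-1}p+H^{-1}q,\quad u=\Pi_Hd-H^{-1}q,\quad v=-Hu,\quad AA^Ty=A(q-v).$$
Lemma 3 handles $AA^T$. It remains to approximate $\Pi_Hd$ with error at most $\|d\|$ times a fixed negative power of $G$. Take $\Gamma=G^{34}$, and suppose first that $400\chi^2\le M\le G^2$.

Let $g$ be the current approximation, initially zero, and let $f=\Pi_Hd-g$. A *cycle* applies a sweep for $(W,H)$ to $f$, and then a sweep for $(W^\perp,H^{-1})$ to $Hf$. A stage needs its input only modulo $V$. We know both $f\equiv d-g$ modulo $W$ and $Hf\equiv-Hg$ modulo $W^\perp$, so the corresponding changes of $g$ can be computed. The projector of the second sweep is $H(I-\Pi_H)H^{-1}$. By Lemma 4, the $H$-norm of the error after a cycle is at most
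$$\tfrac5{16}\|\Pi_Hf\|_H+\tfrac14\|(I-\Pi_H)f\|_H\le\tfrac12\|f\|_H .$$
Thus $O(\ln G)$ cycles, containing $O(\ln^2G)$ stages, suffice.

To evaluate (6), put $\bar H=((H+\tau_jI)^{-1}+(M\tau_j)^{-1}I)^{-1}$. Then $u_j=(H+\tau_jI)^{-1}\bar H\bar f$, where $\bar f$ has least $\bar H$-norm in $f_j+V$. Finding $\bar f$ takes one system with matrix $A\bar H^{-1}A^T$ or $A\bar HA^T$. Lemma 3 applies with $\kappa=M+1$, and we use it with $\eta=G^{-C}$.

Each stage then perturbs $f$ by at most $\eta G^{O(1)}(\|d\|+\|f\|)$. Every string of exact stages has norm $G^{O(1)}$, by Lemma 4 and the contraction of complete cycles. These exponents do not depend on $C$. For a large absolute constant $C$, induction over the stages shows that the computed $f$ stays within $\eta G^{O(1)}\|d\|$ of the exact one, which is accurate enough.

As $\chi$ is unknown, each run starts with $M=400$. We accept a computed triple, with $v=-Hu$, if its estimated residual is at most $G^{-136}$ times the estimate of $|(p,q)|$. By Lemma 2, an accepted triple is an accurate solve. After a rejection we quadruple $M$, keep the new value for the rest of the run, and try again. We report failure if $M>G^2$.

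With suitable absolute constants above, no rejection occurs once $M\ge400\chi^2$. Hence $M\le1600\chi^2$ throughout, which is at most $G^2$ in a valid run. Each run has $O(\ln G)$ rejections, and Lemma 3 gives the count. Q.E.D.

In Lemmas 6 to 11 the run is valid. In its scale, $\|c\|_\infty\le1$, and some solution has $\|(x^*,s^*)\|_\infty\le1$.

**Lemma 6** *For $0<\theta\le1$ the center exists, $\|(x(\theta),s(\theta))\|_1\le2n$, and*
$$x_i(\theta)\ge\frac{\max\{\theta,x_i^*\}}{2n},\qquad s_i(\theta)\ge\frac{\max\{\theta,s_i^*\}}{2n},\qquad\frac4G\le\frac{t_i(\theta/G)}{t_i(\theta)}\le\frac G4 .$$

**Proof:** The vectors $\tilde x=(1-\theta)x^*+\theta e$ and $\tilde s=(1-\theta)s^*+\theta e$ are strictly feasible for $(b_\theta,c_\theta)$, so the center $(x,s)$ exists. Since $x^*+s^*\le e$, we have $\tilde x^T\tilde s\le n\theta$. Orthogonality of $x-\tilde x$ and $s-\tilde s$ gives
$$\tilde x^Ts+\tilde s^Tx\le2n\theta .$$
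As $\tilde x_i\ge\max\{\theta,x_i^*\}$ and $\tilde s_i\ge\max\{\theta,s_i^*\}$, all claims but the last follow.

Let $(x',s')$ be the center at $\theta'=\theta/G$. Put $\eta=\theta-\theta'$, $a=e-x^*$ and $a'=e-s^*$. Expanding $(x-x'-\eta a)^T(s-s'-\eta a')=0$ yields
$$x^Ts'+x'^Ts\le n(\theta+\theta')+\eta(a^Ts'+a'^Tx')+\eta^2a^Ta'\le4n\theta .$$
Dividing by $\sqrt{\theta\theta'}$ bounds $t_i(\theta)/t_i(\theta')$ and its reciprocal by $4n\sqrt G\le G/4$. Q.E.D.

We show by induction that each phase ends with (2) and
$$|\hat t_i/t_i(\theta)-1|\le G^{-3},\qquad|t_i(\theta)/\hat t_i-1|\le G^{-3}\qquad\text{for all }i. \tag{9}$$
Both hold for $k=0$. Suppose they hold at the end of all earlier phases. By Lemma 6, successive estimates $\hat t_i$ differ by a factor at most $G$, which proves (ii). The same lemma shows that the levels of the current phase satisfy
$$G^{\ell_i-1}\le t_i(\theta)\le G^{\ell_i+2}. \tag{10}$$
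Lemmas 7 and 8 establish (iii).

**Lemma 7** *Suppose that $\|b_\theta-Aw\|_*\le G^3\alpha$, and that some solution of $Ax=b_\theta$ differs from $w$ outside $F$ by a vector of norm at most $\alpha$. Compressing $w$ onto $F$ changes it by at most $\chi\|b_\theta-Aw\|_*+\alpha$ and leaves a residual at most $4\alpha$. The same holds for $z$ in a dual pair $(y',z)$, with the constraint $A^Ty+s=c_\theta$ and the Euclidean norm of its residual.*

**Proof:** Put $p=b_\theta-Aw$, and let $N$ be the complement of $F$. Lemma 1(b) gives $\bar u$ with $A\bar u=p$, $\|\bar u_N\|\le\alpha$ and $\|\bar u\|\le2\chi(1+G^3)\alpha\le G^4\alpha$. The exact solution $u$ of (1) has least $H$-norm subject to $Au=p$. Hence $\|u_N\|^2\le\|\bar u\|_H^2\le2\alpha^2$ and $\|u\|\le\chi\|p\|_*$. The accurate solve adds an error at most $\alpha$.

In the dual case, $v$ has least $H^{-1}$-norm in $q+W^\perp$, and the argument is the same. The error in $A^Ty$ adds at most another $\alpha$ to the residual. Q.E.D.

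**Lemma 8** *The anchors computed in Step 1 satisfy (2).*

**Proof:** Let $h=\max\{\ell_i^-:\ell_i\le\ell\}$. By (ii), $h\le\ell+1$. The old primal anchor of level $h$ vanishes wherever $\ell_i\le\ell$. Its residual for $b_{G\theta}$ is at most $\sqrt{G\theta}\,G^{4+\ell}$.

Both $\|b_{G\theta}-b_\theta\|_*$ and $\|c_{G\theta}-c_\theta\|$ are at most $2\sqrt nG\theta$. Since $\ell$ is occupied, Lemma 6 and (10) give $\theta/(2n)\le\sqrt\theta\,G^{2\pm\ell}$ for both signs. So the residual for $b_\theta$ is at most $\sqrt\theta\,G^{5+\ell}$.

By (10), Lemma 7 applies with $x=x(\theta)$ and $\alpha=\sqrt{n\theta}\,G^{2+\ell}$. As $4\alpha\le\sqrt\theta\,G^{3+\ell}$, the primal half of (2) follows. The dual half follows in the same way from $s(\theta)$, with the signs of the levels reversed. Q.E.D.

Lemmas 9 and 10 establish (iv). The first shows that a local problem determines the center at its own level, however far the anchors are from the center.

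**Lemma 9** *Let $\xi^\circ$ minimize $\phi+\Phi$ for level $\ell$. If $\ell_i=\ell$, then $G^\ell\xi_i^\circ/t_i(\theta)$ and its reciprocal are within $G^{-3}/9$ of 1.*

**Proof:** Put $u_i^*=t_i(\theta)/G^\ell$ and $v_i^*=1/u_i^*$ for all $i$. By (10),
$$u_i^*\le G^{-6}\ \text{ on }Z,\qquad v_i^*\le G^{-7}\ \text{ on }F,\qquad G^{-8}\le u_i^*\le G^9\ \text{ on }J .$$
By (2), $\|p\|_*\le G^{10}$ and $\|q\|\le G^{10}$. Also, $w^h$ is supported on $F$ and $z^{h'}$ on $Z$.

The vector $(x(\theta)-w^h)/(\sqrt\theta G^\ell)$ solves $Au=p$ and equals $u^*$ outside $F$. Lemma 1(b) supplies $\bar u$ with the same two properties and $\|\bar u\|\le G^{11}$. Likewise there is $\bar v\in q+W^\perp$ that equals $v^*$ outside $Z$ and has $\|\bar v\|\le G^{11}$.

Let $u$ attain the minimum in (3) at $\xi^\circ$, and put $\psi(\xi)=1/\xi-1/(U-\xi)$. The optimality conditions give $v\in q+W^\perp$ with
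$$v_F=-u_F/U,\qquad u_Z=-v_Z/U,\qquad(u_i,v_i)=\big(\xi_i^\circ-\psi(\xi_i^\circ)/U,\ \psi(\xi_i^\circ)\big)\ \text{ on }J .$$
Each pair $(u_i,v_i)$ thus lies on a strictly decreasing curve. Choose a second point on each curve by
$$(u_i',v_i')=\begin{cases}(\bar u_i,\,-\bar u_i/U),&i\in F,\\(-\bar v_i/U,\,\bar v_i),&i\in Z,\\(u_i^*-\psi(u_i^*)/U,\ \psi(u_i^*)),&i\in J.\end{cases}$$
Since $U=G^{17}$, every entry of $u'-\bar u$ and of $v'-\bar v$ has modulus at most $2G^{-6}$. Moreover, $u-\bar u\in W$ and $v-\bar v\in W^\perp$. By monotonicity, $v-v'=-H(u-u')$ for some positive diagonal $H$. Lemma 1(c) now gives
$$\min\{|u_i-u_i'|,\,|v_i-v_i'|\}\le4\chi\sqrt n\,G^{-6}\le G^{-5}/10 .$$
On $J$, the form of the curve implies $|u_i-u_i'|\ge|\xi_i^\circ-u_i^*|$ and $|v_i-v_i'|\ge|1/\xi_i^\circ-1/u_i^*|$. If $\ell_i=\ell$, then $G^{-1}\le u_i^*\le G^2$, and either alternative proves the claim. Q.E.D.

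We use the following facts from [14, Section 4.1]. Let $f$ be standard self-concordant with positive definite Hessian, local norm $\|\cdot\|_\xi$, and Newton decrement $\lambda<1$ at $\xi$.

- The minimizer of $f$ is within $\lambda/(1-\lambda)$ of $\xi$ in the local norm.
- A Newton step stays in the domain and gives decrement at most $(\lambda/(1-\lambda))^2$.
- A move of local norm $r<1$ stays in the domain and changes the Hessian by factors between $(1-r)^2$ and $(1-r)^{-2}$. By integration, the new decrement is at most $\lambda/(1-r)+r/(1-r)^2$.

**Lemma 10** *A local problem takes $O(\sqrt{|J|}\ln G)$ accurate solves, its iterates remain in $[G^{-37},U-G^{-37}]^J$, and Step 2 yields (9).*

**Proof:** The function $\phi$ is a convex quadratic with Hessian at most $UI$, so $f=\nu\phi+\Phi$ is self-concordant. We extend vectors on $J$ by zeros. Then $\nabla\phi(\xi)=v_J$, where $v$ solves (1) with right hand side $(p-A\xi,q)$, $H=1/U$ on $F$ and $H=U$ elsewhere. Lemma 2 gives $\|\nabla\phi\|\le G^{36}$ on the box. In particular, the initial decrement is at most $1/G$.

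Let $\lambda\le1/6$ and $\eta=\min\{\xi_i,U-\xi_i\}$. From $|\partial_if|\le\lambda(\partial_{ii}f)^{1/2}$ we get
$$1/\eta-2/U-G^{36}\le(\sqrt U+\sqrt2/\eta)/6 .$$
Hence $\eta\ge G^{-37}$, and $\nabla^2f\preceq G^{75}I$ at such points.

Put $D=\nabla^2\Phi(\xi)$ and $a=\xi-D^{-1}\nabla\Phi(\xi)$, so that $\|a\|_\infty\le2U$. The Newton point minimizes $\nu\phi(\cdot)+\frac12\|\cdot-a\|_D^2$. It equals $a-\nu D^{-1}v_J$, where $v$ now solves (1) with right hand side $(p-Aa,q)$ and
$$H_F=U^{-1}I,\qquad H_Z=UI,\qquad H_J=(U^{-1}I+\nu D^{-1})^{-1}.$$
These weights lie in $[G^{-34},G^{34}]$, the right hand side has norm at most $G^{18}$, and $\|D^{-1}\|\le G^{34}$. An accurate solve therefore gives the Newton point with error at most $G^{-48}$. If $\lambda\le1/6$, this error has local norm below $G^{-5}$ at the exact Newton point. The computed point then has decrement at most $2\lambda^2+2G^{-5}$.

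The gradient of $\Phi$ has dual local norm at most $\sqrt{|J|}$. Multiplying $\nu$ by $1+\zeta$ thus raises $\lambda$ to at most $(1+\zeta)\lambda+\zeta\sqrt{|J|}$. So $\lambda\le1/10$ after each Newton step, and $\lambda\le1/6$ after each change of $\nu$. The final $\lceil4\ln G\rceil$ steps give $\lambda\le G^{-4}$, and hence $|\xi_i^\circ/\xi_i-1|\le2G^{-4}$. With Lemma 9 this proves (9). Q.E.D.

The induction is complete, and only (v) remains.

**Lemma 11** *Step 3 takes $O(k)$ accurate solves, and (4) is accepted.*

**Proof:** Put $\alpha_j=\sqrt n\,G^{-3-j}$. The initial primal and dual residuals are at most $5n\le4G\alpha_{-3}$. Suppose they are at most $4G\alpha_j$ before compression $j$.

The entries with $\hat x_i\le G^{-j}$ have not yet been changed. By (9), they differ from those of $x(\theta)$ by a vector of norm at most $\alpha_j$. Lemma 7 gives a new residual at most $4\alpha_j=4G\alpha_{j+1}$, and a change at most $5\chi G\alpha_j\le G^{-1-j}/50$.

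Entry $i$ changes only when $G^{-j}<\hat x_i$, so its total change is at most $\hat x_i/(25G)$. The same holds for $s$. Since $\hat x_i\hat s_i=\theta$, we obtain $|x_is_i/\theta-1|\le1/G$. With (9) and Lemma 6, this gives the first three conditions of (4). Each final residual is at most $4\sqrt nG^{-3}\theta$, so the fourth is accepted as well. Q.E.D.

**Proof of Theorem 1:** Suppose a run is never abandoned. By (4) and the rank assumption, its recorded points are bounded and their accumulation points are solutions. Hence every run on an infeasible problem is abandoned, and the recorded starting points $(Ge,0,Ge)$ are unbounded.

Now let the problem be feasible. We have shown that a valid run is never abandoned. So there is a last run, and every run has $G\le(256n^2\chi R)^2$. This proves boundedness and the claim about accumulation points.

In any run, valid or not, phase $k$ has at most $\min\{n,2k\}$ occupied levels. Each index belongs to at most 15 of the sets $J$. By the Cauchy–Schwarz inequality, Steps 1 and 2 take $O(\sqrt{n\min\{n,k\}}\ln G)$ accurate solves. All executions of Step 3 up to phase $k$ take $O(k)$ more.

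The last run therefore has a bounded average cost per phase. Its latest recorded point comes from at least halfway through the completed phases. Since $\theta=G^{-k}$, (4) gives R-linear convergence in the number of calls.

In the original scale, (4) bounds the gap by $2nG^2\theta$ and the residual by $\theta(G+\sqrt{2n}(G+R))$. Each run is thus abandoned, or records an $\epsilon$-solution, within $O(L/\ln G)$ phases. These contain $O(L\sqrt{n\min\{n,L\}})$ accurate solves. We apply Lemma 5 and sum over the runs. The factors $\ln^4G$ grow geometrically and sum to $O(\Lambda^4)$, which gives (5).

All calls are made through Lemma 3, which gives the restriction on $H$. The bound on the remaining work follows by inspection. Q.E.D.

## 6 Asymptotic Convergence

If bounds on the data are known, the run can be stopped once the optimal partition is visible. The dimension then enters the coefficient of $\ln(1/\epsilon)$ only through $\chi$ and logarithms.

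**Theorem 2** *Let Assumption 1 hold. Suppose we know a valid $G$ and a number $\omega\ge1$ such that some solution satisfies $G/\omega\le x_i^*+s_i^*\le G$ for all $i$, in the original scale. Put $L_0=\ln(G\omega)$.*

*(a) A variant of the algorithm converges R-linearly to a strictly complementary solution. It finds an $\epsilon$-solution within*
$$O\Big(\frac{1+\delta\chi}{1-\sigma_1}\,\ln^4G\,\Big(L_0\sqrt{n\min\{n,L_0\}}+\ln\frac1\epsilon\Big)\Big)$$
*calls.*

*(b) Suppose we also know $\hat\chi\ge\chi$, and that $\gamma=\sqrt{\sigma_3\hat\chi}$ satisfies $0<\gamma\le(1-\sigma_1)/10$. Then the variant can be arranged so that eventually $x^Ts=0$ and each single call multiplies the residual by at most $\sigma_1+9\gamma$.*

Under the assumption of [11], any positive $\sigma_3$ may be used. Given the stated bounds, every factor above $\sigma_1$ is then attained, whatever the dimension and the degeneracy of the problem.

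**Proof:** We use the scale of the run. Let $\mathcal B$ and $\mathcal N$ be the supports of $x^*$ and $s^*$. Stop at the first phase with $\theta\le G^{-4}\omega^{-2}$, and execute Step 3 whether or not $k$ is a power of two. This takes $O(L_0\sqrt{n\min\{n,L_0\}})$ accurate solves.

By Lemma 6 and the proof of Lemma 11, the entries of $x_{\mathcal B}$ and $s_{\mathcal N}$ are at least $1/(4n\omega)$. All other entries are at most $4n/(G^4\omega)$. So $\mathcal B=\{i:x_i>s_i\}$. Set $x_{\mathcal N}=0$ and $s_{\mathcal B}=0$. Both residuals for $(b,c)$ are now at most $G^{-3}/\omega$.

For $j=1,2,\dots$, compress $x$ onto $\mathcal B$ and $(y,s)$ onto $\mathcal N$, using $\theta=0$. Lemma 7 applies with the solution $(x^*,s^*)$ and $\alpha=G^{-3-j}/\omega$. The bounds on the changes decrease geometrically and sum to less than $1/(8n\omega)$. This proves (a).

For (b), let $r=(b-Ax,c-A^Ty-s)$ and $h=\sqrt{\sigma_3/\hat\chi}$. Call the solver on $r$, with $H=h$ on $\mathcal B$ and $H=1/h$ on $\mathcal N$. Denote its answer by $(u,\Delta y,v)$, and put $g=r-(Au,A^T\Delta y+v)$. Lemma 2, with $\beta=\sqrt2\gamma$, gives $|g|\le(\sigma_1+4\gamma)|r|$. Add $(u^{\mathcal B},\Delta y,v^{\mathcal N})$ to the current point. The new residual is
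$$r^+=r-(Au^{\mathcal B},\,A^T\Delta y+v^{\mathcal N})=g-h\,(Av^{\mathcal N},u^{\mathcal B}).$$
It lies in the subspace $\mathcal C=\{(Ax',A^Ty'+s'):x'_{\mathcal N}=0,\ s'_{\mathcal B}=0\}$, because $(b,c)$ does.

Lemma 1(b) gives $u'\in W$ supported on $\mathcal B$ and $v'\in W^\perp$ supported on $\mathcal N$ such that
$$\|u^{\mathcal B}-u'\|\le2\chi\|Au^{\mathcal B}\|_*,\qquad\|v^{\mathcal N}-v'\|\le2\chi\|A^T\Delta y+v^{\mathcal N}\| .$$
The pair $(Av',u')$ is orthogonal to $\mathcal C$ in the inner product of $|\cdot|$. Consequently
$$|r^+|\le|r^++h(Av',u')|\le|g|+2h\chi|r-r^+|\le(\sigma_1+6\gamma)|r|+2\gamma|r^+| .$$
Since $\sigma_1+10\gamma\le1$, this implies $|r^+|\le(\sigma_1+9\gamma)|r|$.

By Lemma 2, the change in $(x,s)$ is at most $3|r|/h$. All subsequent changes therefore sum to at most $3|r|/(h\gamma)=3|r|/\sigma_3$. We switch from compressions to these single calls once the residual bound from Lemma 7 ensures $3|r|/\sigma_3<1/(8n\omega)$. The entries of $x_{\mathcal B}$ and $s_{\mathcal N}$ then stay bounded away from zero. The factor $\sigma_1+9\gamma$ is at most $1-(1-\sigma_1)/10$, so the count in (a) still holds. Q.E.D.
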